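\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Square-Root Law for Bike Sharing with\\ Smartphone Apps on a Planar Street Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean field models of bike sharing predict that a smartphone app can make blocking exponentially rare in the station capacity $K$. These models let a customer compare stations all over the city, whereas a real customer compares those within walking distance. We study a closed network of $N$ stations on a square street grid with periodic boundary and uniform demand. A fraction $p<1$ of pick-ups and a fraction $q<1$ of returns are attempted by users who choose between the two ends of their street, weighing distance against choice functions $g$ and $f$ of the fill ratio. We assume that $g$ and $f$ are smooth and nondecreasing, vary by at most one block length, and satisfy $pg'+qf'>0$. Let $K\to\infty$ with $\log N\gg\sqrt K$, and let the fleet fill a fraction $r$ of the docks. We prove that the steady state proportion of empty or full stations and the blocking rate both equal $\exp(-(\kappa(r)+o(1))\sqrt K)$, where
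\[
\kappa(r)=\sqrt{\frac{\pi}{2}}\,\min\left\{\int_0^r\sqrt{pg'+qf'},\ \int_r^1\sqrt{pg'+qf'}\right\}.
\]
In this regime the formula determines the value of app adoption, the best reward function for returns, and the optimal fleet, which in general does not fill half of the docks. The main step is to show that, away from the capacity constraints, an explicit function of the local fill ratio has the large deviations of a Brownian motion indexed by the logarithm of the spatial scale.
\end{abstract}

\section{Introduction}

A bike sharing system fails a user who finds an empty station at the start of a trip or a full station at the end of it. Such failures are common even under perfectly balanced demand. Fricker and Gast \cite{FG} show that in a large homogeneous system with $K$ docks per station, no fleet size brings the proportion of empty or full stations below $2/(K+1)$. They also show that, in the mean field equilibrium, this proportion becomes exponentially small in $K$ when riders return to the less loaded of two random stations.

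Operators give their users a reason to make such choices by publishing station inventories in a smartphone app. Tao and Pender \cite{TP} model the app by letting a fraction $p$ of the customers select among all stations in proportion to a choice function $g$. Their numerical examples show blocking almost disappearing at modest adoption, and for smooth increasing choice functions of the fill ratio their mean field equation again gives exponential decay in $K$ (Remark \ref{rem:mf}). They close by proposing two extensions of the model. In the first, customers arrive by a spatial Poisson process and take distance into account. In the second, rewards also steer the returns. Behind these proposals is the question of how much of the predicted benefit survives when users only walk to nearby stations.

Local choice has been hard to analyze. Neighboring stations remain dependent however large the network is, and no product form is available. It has been studied by simulation \cite{FG}, by pair approximation \cite{Gast}, and by light traffic expansion \cite{DFM}. Mean field limits with geometry are known when the number of neighbors grows \cite{RM}, and when every user goes to the nearest station \cite{Mohamed}. For the related allocation problem with unlimited capacities, Okechukwu \cite{Oke} proves lower bounds for local rules and compares a smoothed rule with the Gaussian free field up to logarithmic factors. We know of no earlier work that determines how blocking decays with capacity under local choice in the plane.

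In this paper we determine this decay, including the constant in the exponent, for a homogeneous street grid with both of the proposed features. Informed users compare availability with distance as in Hotelling's model \cite{Hot}. The logarithm of the blocking rate turns out to be of order $\sqrt K$ rather than $K$. When only pick-ups are informed, it is proportional to $\sqrt{pK}$.

Here is a heuristic explanation. Local choice moves demand between neighbors, so it can remove the deficit of a whole district only by diffusion. In two dimensions each dyadic scale then contributes a variance of order $1/K$ to the fill ratio of a station. If fluctuations build up for a time $T$, a station is empty with probability about $\exp(-\kappa^2K/\log T)$ for some constant $\kappa$. They stop building up when this probability reaches $1/T$, because blocking then has a visible effect on the inventories. The two quantities agree when $\log T=\kappa\sqrt K$.

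The same balance governs the Gaussian free field between two hard walls, studied by Bricmont, El Mellouki and Fr\"ohlich \cite{BEF} and, with sharp constants, by Sakagawa \cite{Sak}. That is the closest mathematical precedent for our result, but it concerns an explicit Gaussian Gibbs measure. Our system has a nonlinear drift, a fixed fleet, and no known formula for its stationary law, so we work with the dynamics. Several ideas are borrowed. Going through the scales one at a time is standard for the planar free field \cite{BDG}. A diffusion in logarithmic scale appears in the work of Dunlap and Gu \cite{DG} on the planar heat equation with nonlinear noise. Comparing a quasilinear equation with a linear one is a classical regularity technique, used for stochastic equations by Otto and Weber \cite{OW}. Finally, Lemma \ref{lem:step}(c) plays the role of the superexponential replacement estimate of hydrodynamic theory \cite{KOV}.

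\subsection{Main Contributions of Paper}

All results concern the grid model of Section \ref{sec:model} under Assumption \ref{ass}, as $K\to\infty$ with $\log N/\sqrt K\to\infty$.
\begin{itemize}
\item We find the exact logarithmic asymptotics of steady state blocking for every limiting fleet ratio (Theorem \ref{thm:main}). The theorem is about the finite stochastic network and uses no independence approximation.
\item We prove sharp large deviation estimates for the underlying nonlinear lattice heat equation, over times as long as $e^{A\sqrt K}$ (Theorem \ref{thm:free}).
\item We identify the asymptotically optimal fleet, the kind of blocking that dominates on each side of it, and the reward function with the best exponent (Section \ref{sec:insights}).
\end{itemize}

\subsection{Organization of Paper}

Section \ref{sec:model} gives the model and the main theorem. Section \ref{sec:ratio} studies the fill ratios with the capacity constraints removed. Section \ref{sec:steady} restores the constraints and proves the main theorem. Section \ref{sec:insights} draws consequences for system design, and Section \ref{sec:conc} concludes. The proof of one lemma is deferred to the Appendix (Section \ref{sec:app}).

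\section{Stochastic Model and Limit Theorem}\label{sec:model}

\subsection{Bike Sharing Model with Local Customer Choice}

The stations are the $N=n^2$ vertices of the torus $(\mathbb Z/n\mathbb Z)^2$. Neighbors $i\sim j$ are joined by a street of length one. Each station has $K$ docks, and there are $M\le NK$ bikes. Station $i$ holds $X_i$ bikes and has fill ratio $\rho_i=X_i/K$. The other $Z=M-\sum_iX_i$ bikes are being ridden.

Customers arrive by a Poisson process of total rate $\lambda N$, at uniformly distributed points of the streets. Each is informed with probability $p$. The \emph{first choice} of an uninformed customer is the nearer end of her street. The first choice of an informed customer is the end $i$ that maximizes
\[
g(\rho_i)-(\text{distance to } i).
\]
If that station is empty, an informed customer goes to the other end instead. A customer who obtains no bike is lost.

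A ride lasts an exponential time with rate $\mu$ and finishes at a uniformly distributed point of the streets. With probability $q$ the rider is informed, and her first choice is the end $i$ that minimizes $f(\rho_i)+(\text{distance to } i)$. If that station is full, she goes to the other end. An uninformed rider tries only the nearer end. A rider who fails to dock starts a new ride. All these random choices are independent, including whether a user is informed at successive attempts.

\begin{table}[ht]
\centering
\caption{Notation}
\begin{tabular}{cl}
\toprule
$N$, $K$, $M$ & Number of stations, capacity, fleet size\\
$\lambda$, $1/\mu$ & Arrival rate per station, mean ride time\\
$p$, $g$ & Informed fraction and choice function for pick-ups\\
$q$, $f$ & Informed fraction and choice function for returns\\
$\alpha=\mu Z/(\lambda N)$ & Rate of return attempts divided by rate of arrivals\\
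$\Pi$ & Expected proportion of empty or full stations\\
$b^-$, $b^+$ & Lost customers and failed returns, per arriving customer\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}\label{ass}
The parameters $\lambda,\mu>0$ and $p,q\in[0,1)$ and the functions $f,g:[0,1]\to\mathbb R$ are fixed. Both functions are nondecreasing and have Lipschitz derivatives. Moreover $g(1)-g(0)\le1$, $f(1)-f(0)\le 1$, and $pg'+qf'>0$ on $[0,1]$.
\end{assumption}

The bounds on the ranges say that no difference between usable stations is worth more than one block of walking. An informed customer on the street $\{i,j\}$ therefore has first choice $i$ with probability $\frac12(1+g(\rho_i)-g(\rho_j))$. Write $(\Delta v)_i=\sum_{j\sim i}(v_j-v_i)$. Customers with first choice $i$ arrive at rate $\lambda d_i$, and riders with first choice $i$ arrive at rate $\lambda\alpha a_i$, where
\begin{equation}\label{eq:rates}
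d_i=1-\frac p4\,\Delta g(\rho)_i\in[1-p,2],\qquad a_i=1+\frac q4\,\Delta f(\rho)_i\in[1-q,2].
\end{equation}
The process $X$ is a finite irreducible Markov chain, so its stationary law is unique and translation invariant. Under this law we put $\Pi=\PP(X_0\in\{0,K\})$. We let $\lambda Nb^-$ and $\lambda Nb^+$ be the stationary rates of lost customers and of failed returns, and we call $b=b^-+b^+$ the blocking rate.

\subsection{Limit Theorem for Blocking}

\begin{theorem}[Square-Root Law]\label{thm:main}
Suppose that Assumption \ref{ass} holds. Let $K\to\infty$, with $N$ and $M$ depending on $K$ in such a way that $\log N/\sqrt K\to\infty$ and $M/(NK)\to r\in[0,1]$. Then
\[
\lim_{K\to\infty}\frac{-\log\Pi}{\sqrt K}=\lim_{K\to\infty}\frac{-\log b}{\sqrt K}=\kappa(r),
\]
where
\begin{equation}\label{eq:kappa}
\kappa(r)=\sqrt{\frac\pi2}\,\min\left\{\int_0^r\sqrt{pg'(x)+qf'(x)}\,dx,\ \int_r^1\sqrt{pg'(x)+qf'(x)}\,dx\right\}.
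\end{equation}
\end{theorem}

The proof is completed in Section \ref{sec:steady}. Since $N$ may grow arbitrarily fast, the theorem covers the usual order of limits, in which $N\to\infty$ first.

Throughout, $C$ and $c$ are positive constants that depend only on quantities declared to be fixed, and $K$ is assumed to be large.

\begin{remark}[The mean field benchmark]\label{rem:mf}
Consider the mean field equation of \cite{TP} with $p>0$ and $\gamma$ bikes per station, where $\gamma/K\to r\in(0,1)$. Take the choice function $k\mapsto\tilde g(k/K)$, where $\tilde g$ and $\tilde g'$ are positive and continuous on $[0,1]$. An equilibrium $\bar y$ satisfies
\[
\frac{\bar y_k}{\bar y_{k-1}}=\frac{\bar\alpha}{1-p+p\,\tilde g(k/K)/\sum_l\tilde g(l/K)\bar y_l},\qquad \bar\alpha=\frac\mu\lambda\Big(\gamma-\sum_ll\bar y_l\Big)>0.
\]
The logarithm of this ratio falls by at least $c/K$ with each step in $k$. Hence $\bar y_k\le Ce^{-c(k-k_0)^2/K}$, where $k_0$ is the mode. Also $\bar\alpha$ is bounded, since otherwise $\bar y$ would concentrate at $K$ and its mean would exceed $\gamma$. Therefore $k_0/K\to r$ and $\bar y_0+\bar y_K\le Ce^{-cK}$.
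\end{remark}

\section{Ratio Process Perspective}\label{sec:ratio}

In this section we remove the capacity constraints and follow the fill ratios from large spatial scales down to a single station. Define
\[
h=\frac{pg+qf}{4},\qquad \Lambda(x)=\int_0^x\sqrt{h'(u)}\,du,
\]
where $h$ is extended to $\mathbb R$ by its tangent lines at $0$ and $1$. Then $h'$ is Lipschitz and $c\le h'\le C$. Moreover $a_i-d_i=\Delta h(\rho)_i$ and
\[
\kappa(r)=\sqrt{2\pi}\,\min\{\Lambda(r),\Lambda(1)-\Lambda(r)\}.
\]

\subsection{The Free Process}

From now on the chain is stationary, time is measured in units of $K/\lambda$, and the time origin is placed wherever convenient. We drive the chain by two independent Poisson processes. Each point carries a location and an indicator of being informed, and so has a first choice determined by $\rho(t-)$. The first process has rate $KN$ and gives the customers. The second has intensity $KN\,dt\,du$ on $\mathbb R\times(0,\infty)$. A point $(t,u)$ of it is an \emph{actual} return attempt if $u\le\alpha(t-)$, and a \emph{nominal} one if $u\le1$. Let $(\F_t)$ be the usual filtration generated by the chain and these processes.

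Let $\M_i$ jump by $+1/K$ at each nominal return with first choice $i$, jump by $-1/K$ at each customer with first choice $i$, and have derivative $-\Delta h(\rho)_i$ between jumps. By \eqref{eq:rates}, $\M$ has martingale increments. Write $\langle u,v\rangle=\sum_iu_iv_i$. For bounded predictable $\varphi$, the predictable quadratic variation of $\int\langle\varphi,d\M\rangle$ is
\begin{equation}\label{eq:qv}
\frac1K\int\sum_i\varphi_i^2\,(a_i+d_i)\,dt.
\end{equation}

Let $W$ make the same jumps as $\M$, but at the nearer station instead of the first choice, and be constant between jumps. The processes $KW_i$ are independent, and each is the difference of two independent Poisson processes of rate $K$. The martingale $J=\M-W$ jumps only by moving mass $1/K$ across a street, at rate at most $K$ per street.

A \emph{free process} started at time $t_0$ is the solution of
\begin{equation}\label{eq:free}
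z(t)=z(t_0)+\int_{t_0}^t\Delta h(z(v))\,dv+\M(t)-\M(t_0)
\end{equation}
with an $\F_{t_0}$-measurable initial value in $\mathbb R^N$. It exists and is unique because $h$ is Lipschitz.

We use two standard tools. Write $\|V\|_{(\nu)}=(\E|V|^\nu)^{1/\nu}$. Suppose that a martingale $V$ starts at zero, has jumps bounded by $C/K$, and has predictable quadratic variation at most $v$. Bernstein's inequality for martingales \cite{vdG} gives
\begin{equation}\label{eq:bern}
\big\|\sup_t|V(t)|\big\|_{(\nu)}\le C\big(\sqrt{\nu v}+\nu/K\big),\qquad \nu\ge1.
\end{equation}

Next let $G_t=e^{t\Delta}\delta_0$ be the heat kernel, let $|i|$ be the Euclidean distance from $0$ on the torus, and let $\nabla$ denote a difference across a street. For every fixed $B$ and $0\le t\le N$,
\begin{equation}\label{eq:heat}
|\nabla^kG_t(i)|\le C(1+t)^{-1-k/2}\,e^{-B|i|/\sqrt{1+t}},\qquad k=0,1,2.
\end{equation}
This follows by shifting the contour in the Fourier integral on $\mathbb Z^2$ and summing over periods. By the local limit theorem, $G_t(i)\ge c/t$ for $t\ge1$ and $|i|\le2\sqrt t$, and $4\pi tG_t(0)\to1$ when $t\to\infty$ and $t/N\to0$.

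\subsection{One Change of Scale}

Put
\[
L=\log K,\qquad \eps=K^{-1/4}L^2 .
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $Ce^{-c\sqrt KL}$. An intersection of $O(\sqrt K)$ such events also holds w.o.p.

For $s\ge1$ let $\omega_s$ be the probability vector proportional to $e^{-|i|/\sqrt s}$, and put $\|v\|_s^2=\sum_i\omega_s(i)v_i^2$. For $s\le N$ the normalizing constant is of order $s$. We call a configuration $v$ \emph{flat at scale $s$ and level $m$} if $\|v-m\|_s\le\eps$.

The next lemma says that flatness passes from one scale to the next. It also says that the nonlinearity has a negligible effect on local averages during this passage.

\begin{lemma}[One Change of Scale]\label{lem:step}
Fix $A>0$. Let $K^{1/40}\le R\le K^{1/20}\le s\le e^{A\sqrt K}$, and let $\tau$ be a stopping time with values in $[-2s,-s]$. Let $z$ be a free process such that $z(\tau)$ is flat at scale $s$ and an $\F_\tau$-measurable level $m$. The following statements hold conditionally on $\F_\tau$.
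\begin{itemize}
\item[(a)] If $s=K^{1/20}$, then $|z_0(0)-m|\le C\eps$ w.o.p.
\end{itemize}
If $s\ge R^2$, there are an $\F_\tau$-measurable $m'$ with $|m'-m|\le C\eps$, and an $\F_{-s/R^2}$-measurable $Y\ge0$ with $\|Y\|_{(\nu)}\le C\nu L^2/K$ for $1\le\nu\le K$, which satisfy (b) and (c).
\begin{itemize}
\item[(b)] W.o.p., $\|z(-u)-m'\|_{s/R}\le\eps/2$ for at least half of the $u\in[s/R,2s/R]$.
\item[(c)] Let the number $D'$ and the function $\sigma$ be $\F_\tau$-measurable, with $|D'-h'(m)|\le C\eps$ and $cu\le\sigma(u)\le Cu$. Then w.o.p.
\[
\int_{s/R^2}^{s/R}\Big|\big\langle\Delta G_{\sigma(u)},\,h(z(-u))-D'z(-u)\big\rangle\Big|\,du\le C\eps\sqrt L\,\Big(\frac{\eps}{\sqrt R}+\sqrt Y\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
See the Appendix (Section \ref{sec:app}).
\end{proof}

Part (c) needs more than Taylor's formula. The local variance of $z$ is of order $K^{-1/2}$, and there are of order $\sqrt K$ dyadic scales, so the quadratic terms do not sum to $o(1)$ in absolute value. The gain comes from showing that the local variance is almost constant in space, so that the Laplacian removes it.

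\subsection{Large Deviations of the Free Process}

\begin{theorem}\label{thm:free}
Fix $A>A'>0$ and $x\ne0$. Let $z$ be a free process started at time $-S$ from a configuration that is flat at scale $S$ and level $m$. The following bounds hold conditionally on $\F_{-S}$, uniformly in the initial condition.
\begin{itemize}
\item[(a)] Uniformly for $K\le S\le e^{A\sqrt K}$,
\[
\PP\big(|\Lambda(z_0(0))-\Lambda(m)|\ge|x|\big)\le\exp\Big(-\Big(\frac{2\pi x^2}{A}-o(1)\Big)\sqrt K\Big).
\]
\item[(b)] Let $S=e^{A\sqrt K}$ and $S'=e^{A'\sqrt K}$. With probability at least
\[
\exp\Big(-\Big(\frac{2\pi x^2}{A-A'}+o(1)\Big)\sqrt K\Big),
\]
there is a level $m^*$ such that $(\Lambda(m^*)-\Lambda(m))/x\in[1,2]$ and $\|z(t)-m^*\|_{S'}\le\eps/2$ for at least half of the $t\in[-2S',-S']$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (a) put $S'=K^{1/20}$. In both cases let
\[
k^*=\lceil20\log(S/S')/L\rceil,\qquad R=(S/S')^{1/k^*},\qquad s_k=SR^{-k}.
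\]
Then $K^{1/40}\le R\le K^{1/20}$, $s_{k^*}=S'$, and $10\le k^*\le C\sqrt K/L$. We proceed in four steps.

\emph{Step 1: Levels.} Put $\tau_0=-S$ and $m_0=m$. Given $\tau_k$ and $m_k$ with $k<k^*$, apply Lemma \ref{lem:step} with $s=s_k$, and call its outputs $m_{k+1}$ and $Y_k$. Let $\tau_{k+1}$ be the first time in $[-2s_{k+1},-s_{k+1}]$ at which $z$ is flat at scale $s_{k+1}$ and level $m_{k+1}$. If there is no such time, the construction fails, and we put $\tau_j=-s_j$, $m_{j+1}=m_j$ and $Y_j=0$ for all $j>k$. By Lemma \ref{lem:step}(b), w.o.p.\ it never fails. Whether or not it fails, the numbers $D_k=h'(m_k)$ satisfy $|D_{k+1}-D_k|\le C\eps$.

\emph{Step 2: A moving average.} Let $\sigma$ be the piecewise linear function on $[s_{k^*},s_1]$ with $\sigma(s_{k+1})=D_ks_{k+1}$. Its restriction to $[s_{k+2},s_{k+1}]$ is $\F_{\tau_k}$-measurable. On that interval both $\sigma'(u)$ and $\sigma(u)/u$ equal $D_k+O(\eps)$. The average $v(t)=\langle G_{\sigma(-t)},z(t)\rangle$ satisfies
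\begin{equation}\label{eq:dv}
dv=\langle G_{\sigma(-t)},d\M\rangle+\big\langle\Delta G_{\sigma(-t)},\,h(z)-\sigma'(-t)z\big\rangle\,dt .
\end{equation}
For $0\le k\le k^*-2$ put $I_k=[-s_{k+1},-s_{k+2}]$. Start the martingale part of \eqref{eq:dv} from zero at the left end of $I_k$. Let $\xi_k$ be its value at the right end, and let $\xi_k^*$ be the supremum of its absolute value over $I_k$. Let $e_k$ be the integral over $I_k$ of the absolute value of the drift.

\emph{Step 3: The errors are summable.} By \eqref{eq:qv} and \eqref{eq:heat}, the martingale has predictable quadratic variation at most $CL/K$ on $I_k$. By \eqref{eq:bern} and Lemma \ref{lem:step}, the variable
\[
\tilde Y_k=\min\big\{KL^{-2}\big(Y_k+(\xi_k^*)^2\big),\,K\big\}
\]
satisfies $\|\tilde Y_k\|_{(\nu)}\le C\nu$ for every $\nu\ge1$, conditionally on $\F_{\tau_k}$. Hence $\E[e^{c\tilde Y_k}\mid\F_{\tau_k}]\le2$.

The variable $\tilde Y_k$ is $\F_{\tau_{k+3}}$-measurable. So $\E\exp(c\sum\tilde Y_k)\le2^{k^*}$ when the sum runs over one residue class modulo $3$. By Markov's inequality, $\sum_k\tilde Y_k\le3\sqrt KL<K$ w.o.p. On this event, by the Cauchy--Schwarz inequality,
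\begin{equation}\label{eq:sums}
\sum_k\big(Y_k+(\xi_k^*)^2\big)\le\frac{3\eps^2}{L},\qquad \sum_k\big(\sqrt{Y_k}+\xi_k^*\big)\le CL .
\end{equation}
Lemma \ref{lem:step}(c) now shows that w.o.p.\ every $e_k$ is at most $\eps$ and
\begin{equation}\label{eq:esum}
\sum_ke_k\le C\sqrt K\,\eps^2R^{-1/2}+C\eps L^{3/2}=o(1).
\end{equation}

Work on the intersection of these events. The oscillation of $v$ on $I_k$ is at most $C\eps$. The interval $I_k$ contains $\tau_{k+2}$, and $G_{\sigma(-\tau_{k+2})}\le C\omega_{s_{k+2}}$ by \eqref{eq:heat}. Flatness therefore gives $|v(\tau_{k+2})-m_{k+2}|\le C\eps$, and so $|v-m_k|\le C\eps$ throughout $I_k$. It follows that the increment of $\Lambda(v)$ over $I_k$ is $(\sqrt{D_k}+O(\eps))(\xi_k+O(e_k))$. Summing, and using \eqref{eq:sums} and \eqref{eq:esum}, we find that w.o.p.
\begin{equation}\label{eq:BM}
\Lambda(m_{k^*})-\Lambda(m)=\mathcal N+o(1),\qquad\text{where }\ \mathcal N=\sum_{k=0}^{k^*-2}\sqrt{D_k}\,\xi_k .
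\end{equation}

\emph{Step 4: The law of $\mathcal N$.} The variable $\mathcal N$ is the terminal value of a martingale with jumps at most $C/K$. By \eqref{eq:rates}, summation by parts and \eqref{eq:heat},
\[
\sum_iG_\sigma(i)^2(a_i+d_i)=2G_{2\sigma}(0)+O\Big(\sum_i|\Delta(G_\sigma^2)_i|\Big)=2G_{2\sigma}(0)+O(\sigma^{-2})=\frac{1+o(1)}{4\pi\sigma}.
\]
Since $\sigma(u)=(D_k+O(\eps))u$, the factor $D_k$ cancels in \eqref{eq:qv}. On every sample path, the predictable quadratic variation of $\mathcal N$ is therefore
\[
\frac{\log(S/S')+o(\sqrt K)}{4\pi K}.
\]
For fixed $\theta\in\mathbb R$, the jumps of $\theta\sqrt K\mathcal N$ tend to zero uniformly. The compensator in its exponential martingale is thus $\frac12+o(1)$ times its predictable quadratic variation, which gives
\[
\frac1{\sqrt K}\log\E e^{\theta\sqrt K\mathcal N}=\frac{\theta^2}{8\pi}\cdot\frac{\log(S/S')}{\sqrt K}+o(1).
\]

For (a), Chernoff's bound gives $\PP(|\mathcal N|\ge y)\le\exp(-(2\pi y^2/A-o(1))\sqrt K)$ for each fixed $y>0$. Combine this with \eqref{eq:BM} and with Lemma \ref{lem:step}(a) at time $\tau_{k^*}$, and let $y\uparrow|x|$.

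For (b), the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} shows that $\mathcal N$ obeys a large deviation principle with speed $\sqrt K$ and rate function $2\pi y^2/(A-A')$. This holds along any sequence of initial conditions. Apply its lower bound to the event $\mathcal N/x\in(1+\delta,3/2)$ and let $\delta\downarrow0$. By \eqref{eq:BM} and Lemma \ref{lem:step}(b), the level $m^*=m_{k^*}$ has the required properties.
\end{proof}

\section{Steady State Analysis}\label{sec:steady}

In this section we compare the network with a free process in the $\ell^1$ norm. A bar denotes the average over all stations.

\subsection{Balance Relations}

\begin{lemma}\label{lem:bal}
In steady state $\E(\alpha-1)=b^+-b^-$, and
\[
\E|\alpha-1|\le b+CKN^{-1/2},\qquad b\le CK\Pi,\qquad \Pi\le C\big(b+KN^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
Note that $\alpha\le CK$. Let $KN\beta^-$ and $KN\beta^+$ be the instantaneous rates of lost customers and failed returns, so that $\E\beta^\pm=b^\pm$. The process $Z$ increases at rate $KN(1-\beta^-)$ and decreases at rate $KN(\alpha-\beta^+)$. Equating the mean rates gives the identity.

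The function $\Psi(x)=\sqrt{x^2+N}$ satisfies $|\Psi'|\le1$, $\Psi''\le N^{-1/2}$ and $x\Psi'(x)\ge|x|-\sqrt N$. Stationarity of $\Psi(Z-\lambda N/\mu)$ gives
\[
0\le\E\big[\Psi'(Z-\lambda N/\mu)\,(1-\alpha-\beta^-+\beta^+)\big]+CKN^{-1/2},
\]
which proves the first inequality. The second holds because a failure requires an empty or full first choice. For the third, count only uninformed users:
\[
\beta^-\ge(1-p)\,\overline{\one\{X=0\}},\qquad \beta^+\ge(1-q)\big(\overline{\one\{X=K\}}-|\alpha-1|\big).\qedhere
\]
\end{proof}

Let $z$ be a free process and put $w=\rho-z$. Between events $\dot w=\Delta V$, where $V=h(\rho)-h(z)$ has the same sign as $w$ at every station. Since $\sum_i\operatorname{sgn}(V_i)\Delta V_i\le0$, the sum $\sum_i|w_i|$ does not increase between events. The process $w$ jumps only at three kinds of events:
\begin{itemize}
\item an \emph{extra} return, which is actual but not nominal, at rate $K(\alpha-1)_+a_i$ for first choice $i$;
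\item a \emph{missing} return, which is nominal but not actual, at rate $K(\alpha-1)_-a_i$ for first choice $i$;
\item an \emph{obstructed} attempt, which is a customer whose first choice is empty, or an actual and nominal return whose first choice is full.
\end{itemize}
Here $x_\pm=\max(\pm x,0)$. Each jump has $\ell^1$ norm at most $2/K$.

\subsection{Upper Bound on Blocking}

\begin{proposition}\label{prop:up}
Fix $r'\in(0,1)$ and $0<A<\kappa(r')$, and put $T=e^{A\sqrt K}$. Then
\[
b\le\E|\alpha-1|+T^{-1+o(1)} .
\]
If $r'>r$, then $\E(\alpha-1)_+\le T^{-1+o(1)}$. If $r'<r$, then $\E(\alpha-1)_-\le T^{-1+o(1)}$.
\end{proposition}

\begin{proof}
Start $z$ at time $0$ from the constant configuration $r'$. The law of $(\rho,z)$ is translation invariant. Choose $\delta>0$ so small that both $\Lambda(r')-\Lambda(\delta)$ and $\Lambda(1-\delta)-\Lambda(r')$ are at least $A/\sqrt{2\pi}$. Uniformly for $K\le t\le T$, Theorem \ref{thm:free}(a) gives
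\begin{equation}\label{eq:tail}
\PP\big(z_0(t)\notin[\delta,1-\delta]\big)\le T^{-1+o(1)}.
\end{equation}
Since $\langle z,\Delta h(z)\rangle\le0$, we also have $\E z_0(t)^2\le1+2T$. For any fixed $B\geq 1$,
\[
\E\big[(z_0-1)_++(z_0)_-\big]\le B\,\PP(z_0\notin[0,1])+\sqrt{(1+2T)\,\PP(|z_0|>B)} .
\]
Taking $B$ large and using Theorem \ref{thm:free}(a) again, we obtain
\begin{equation}\label{eq:over}
\E\big[(z_0(t)-1)_++(z_0(t))_-\big]\le T^{-1+o(1)},\qquad K\le t\le T.
\end{equation}

Consider a jump of $w$ at an event with first choice $i$, and suppose that $z_i\in[\delta,1-\delta]$ just before it. Then $K\sum_j|w_j|$ increases by at most
\[
\begin{cases}
-\one\{\text{failure}\} & \text{at an obstructed attempt},\\
1-\one\{\text{failure}\}-2\cdot\one\{w_i\le-1/K\} & \text{at an extra return},\\
1-2\cdot\one\{w_i\ge1/K\} & \text{at a missing return}.
\end{cases}
\]
In the first case $z_i$ moves toward $\rho_i\in\{0,1\}$, and a neighbor changes only if the user succeeds there. In the second case $w$ is unchanged by a failure, and $w_i\le-1/K$ forces $\rho_i<1$, so that the return succeeds at $i$. In the third case only $z_i$ moves. If $z_i\notin[\delta,1-\delta]$, the same bounds hold after adding $4$.

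Put $\Theta^\pm=N^{-1}\sum_ia_i\one\{\pm w_i\ge1/K\}$. We have $\bar a=1$ and $\overline{|w(0)|}\le1$, and events with first choice $i$ occur at rate at most $CK^2$. Take the expected change of $\overline{|w|}$ over $[0,T]$, divide by $T$, and use \eqref{eq:tail}. This gives
\begin{equation}\label{eq:L1}
b+\frac2T\int_0^T\E\big[(\alpha-1)_+\Theta^-+(\alpha-1)_-\Theta^+\big]\,dt\le\E|\alpha-1|+T^{-1+o(1)},
\end{equation}
which contains the first claim. By Lemma \ref{lem:bal} and the growth of $N$, the right side is at most $b+T^{-1+o(1)}$. So the second term on the left is at most $T^{-1+o(1)}$.

The spatial average of the free process is $\bar z(t)=r'+\bar W(t)-\bar W(0)$. Hence
\begin{equation}\label{eq:zbar}
\E|\bar z(t)-r'|\le\sqrt{2T/N}\le T^{-1},\qquad t\le T.
\end{equation}
Suppose that $r'>r$. We have $\bar\rho\le r+o(1)$ and $z_i-\rho_i\le1/K+\one\{w_i\le-1/K\}+(z_i-1)_+$. Therefore
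\[
\frac{\Theta^-}{1-q}\ge r'-r-o(1)-|\bar z-r'|-\overline{(z-1)_+}\,.
\]
Insert this in \eqref{eq:L1} for $t\in[K,T]$. Using $\alpha\le CK$, \eqref{eq:over} and \eqref{eq:zbar}, we get $\E(\alpha-1)_+\le T^{-1+o(1)}$.

Suppose that $r'<r$. On the event $\alpha<1$ we have $\bar\rho\ge M/(NK)-\lambda/(\mu K)=r-o(1)$. On that event, in the same way,
\[
\frac{\Theta^+}{1-q}\ge r-r'-o(1)-|\bar z-r'|-\overline{z_-}\,,
\]
and we get $\E(\alpha-1)_-\le T^{-1+o(1)}$.
\end{proof}

\subsection{Lower Bound on Blocking}

By Lemma \ref{lem:bal}, the jumps of $w$ have expected total $\ell^1$ norm at most
\[
\eta=CK\big(\Pi+N^{-1/2}\big)
\]
per station and unit time. We use this in two ways. First, if $z(t_0)=\rho(t_0)$, translation invariance gives
\begin{equation}\label{eq:close}
\E|\rho_i(t)-z_i(t)|\le\eta\,(t-t_0).
\end{equation}
Second, the drift of $\rho_i$ differs from $\Delta h(\rho)_i$ by a term whose expected absolute value is at most $\eta$.

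\begin{lemma}\label{lem:flat}
Fix $A>0$, let $S=e^{A\sqrt K}$, and suppose that $\eta S\le K^{-1/2}$. Then in steady state, with probability $1-o(1)$, $\rho$ is flat at scale $S$ and level $\langle\omega_S,\rho\rangle$.
\end{lemma}

\begin{proof}
Let $H=\int_0^SG_u\,du$. Then $\Delta H=G_S-\delta_0$, $H(0)\le C\sqrt K$ and $|H*\rho|\le S$. The process $\rho$ jumps at one station at a time, by $\pm1/K$, and the mean jump rate at a station is at most $2K\E(1+\alpha)\le CK$. Stationarity of $N^{-1}\langle\rho,H*\rho\rangle$ therefore gives
\[
\sum_jG_S(j)\,\E\big[(\rho_0-\rho_j)(h(\rho_0)-h(\rho_j))\big]\le\frac{CH(0)}K+2\eta S\le CK^{-1/2}.
\]
Put $\Gamma(j)=\E(\rho_0-\rho_j)^2$. By the lower bounds on $G_S$ and $h'$, the average of $\Gamma$ over $|j|\le2\sqrt S$ is at most $CK^{-1/2}$.

The function $\sqrt\Gamma$ is subadditive. Averaging $\Gamma(j)\le2\Gamma(i)+2\Gamma(j-i)$ over $|i|\le\sqrt S$ gives $\Gamma(j)\le CK^{-1/2}$ for $|j|\le\sqrt S$. Subadditivity then gives $\Gamma(j)\le CK^{-1/2}(1+|j|^2/S)$ for all $j$. Hence
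\[
\E\big\|\rho-\langle\omega_S,\rho\rangle\big\|_S^2=\frac12\sum_{i,j}\omega_S(i)\omega_S(j)\Gamma(i-j)\le CK^{-1/2}=o(\eps^2),
\]
and Markov's inequality finishes the proof.
\end{proof}

A single use of \eqref{eq:close} would lose a factor of two in the exponent. We avoid this loss by restarting the free process at a fixed number of intermediate scales. The events we follow become rarer as the scale decreases, but the comparison error decreases at the same rate.

\begin{proposition}\label{prop:low}
Under the assumptions of Theorem \ref{thm:main}, $\Pi\ge\exp(-(\kappa(r)+o(1))\sqrt K)$.
\end{proposition}

\begin{proof}
Suppose not. Then $\eta\le e^{-B\sqrt K}$ along a subsequence, for some $B>\kappa(r)$. By Lemma \ref{lem:bal}, $\E\alpha\to1$, and so $\E\rho_0\to r$. Assume first that $\kappa(r)=\sqrt{2\pi}\Lambda(r)$. Fix $A\in(\kappa(r),B)$ and an integer $j^*$ so large that
\begin{equation}\label{eq:jstar}
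(1-2/j^*)A>\kappa(r),\qquad (1+1/j^*)A<B .
\end{equation}
Put $x=A/(j^*\sqrt{2\pi})$. For $0\le j<j^*$ put $S_j=\exp((1-j/j^*)A\sqrt K)$. Let $\mathcal G_j$ be the set of configurations of the network that are flat at scale $S_j$ and some level $m$ with
\[
\Lambda(m)\le\Lambda(r)-(j-1)x .
\]
Let $P_j$ be the stationary probability of $\mathcal G_j$. We claim that
\begin{equation}\label{eq:claim}
P_j\ge\exp\big(-(jA/j^*+o(1))\sqrt K\big),\qquad 0\le j<j^*.
\end{equation}

The variable $\langle\omega_{S_0},\rho\rangle$ is nonnegative and has mean $r+o(1)$. By Markov's inequality, it is at most $\Lambda^{-1}(\Lambda(r)+x)$ with probability at least $c$. Lemma \ref{lem:flat} then gives $P_0\ge c$.

Suppose that \eqref{eq:claim} holds for some $j\le j^*-2$. Start a free process from $z(-S_j)=\rho(-S_j)$. On the event $\rho(-S_j)\in\mathcal G_j$, apply Theorem \ref{thm:free}(b) with displacement $-x$. Its exponent is $2\pi x^2/(A/j^*)=A/j^*$. So, with probability at least $P_j\exp(-(A/j^*+o(1))\sqrt K)$, there is a level $m^*$ with $\Lambda(m^*)\le\Lambda(r)-jx$ such that
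\[
\|z(t)-m^*\|_{S_{j+1}}\le\eps/2\quad\text{for at least half of the } t\in[-2S_{j+1},-S_{j+1}].
\]
The starting level lies in $[-\eps,1+\eps]$, so $|m^*|\le C$. Hence $|\rho_i-m^*|\le|z_i-m^*|+\min\{|\rho_i-z_i|,C\}$. At each of these times $t$ we therefore have $\rho(t)\in\mathcal G_{j+1}$, unless
\[
\big\langle\omega_{S_{j+1}},|\rho(t)-z(t)|\big\rangle\ge c\eps^2 .
\]
For each fixed $t$, this exception has probability at most $C\eps^{-2}\eta S_j$ by \eqref{eq:close}. Averaging over $t$ and using stationarity gives
\[
P_{j+1}\ge\tfrac12P_j\exp\big(-(A/j^*+o(1))\sqrt K\big)-C\eps^{-2}\exp\big(-(B-A+jA/j^*)\sqrt K\big).
\]
The last term is negligible by the second inequality in \eqref{eq:jstar}. This proves \eqref{eq:claim}.

In particular $\mathcal G_{j^*-1}$ is not empty. By the first inequality in \eqref{eq:jstar}, its elements are flat at a level $m\le-c<-\eps$. This is impossible because $\rho\ge0$.

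If instead $\kappa(r)=\sqrt{2\pi}(\Lambda(1)-\Lambda(r))$, define $\mathcal G_j$ by $\Lambda(m)\ge\Lambda(r)+(j-1)x$. Apply Markov's inequality to $1-\langle\omega_{S_0},\rho\rangle$ and use the displacement $+x$. The same argument contradicts $\rho\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r\in(0,1)$ and $0<A<\kappa(r)$. By continuity, Proposition \ref{prop:up} applies with some $r'>r$ and with some $r'<r$. So $b\le\exp(-(A-o(1))\sqrt K)$, and we let $A\uparrow\kappa(r)$. For $r\in\{0,1\}$ we have $\kappa(r)=0$, and the bound $b\le CK$ suffices. Proposition \ref{prop:low} gives the matching lower bound for $\Pi$. Since $KN^{-1/2}$ is smaller than $e^{-B\sqrt K}$ for every fixed $B$, the inequality $\Pi\le C(b+KN^{-1/2})$ transfers the upper bound to $\Pi$ and the lower bound to $b$.
\end{proof}

\section{Insights for System Design}\label{sec:insights}

In this section Assumption \ref{ass} holds, $K\to\infty$, and $\log N/\sqrt K\to\infty$. Define $r^*\in(0,1)$ and $\kappa^*$ by
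\[
\int_0^{r^*}\sqrt{pg'+qf'}=\int_{r^*}^1\sqrt{pg'+qf'},\qquad \kappa^*=\kappa(r^*)=\sqrt{\frac\pi8}\int_0^1\sqrt{pg'+qf'} .
\]

\subsection{Impact of Fleet Size}

\begin{corollary}\label{cor:fleet}
Let $M^*$ minimize $\Pi$, or $b$, over $M\le NK$. Then $M^*/(NK)\to r^*$, and the minimum is $\exp(-(\kappa^*+o(1))\sqrt K)$. If $M/(NK)\to r<r^*$, then $b^+/b\to0$. If $M/(NK)\to r>r^*$, then $b^-/b\to0$.
\end{corollary}

\begin{proof}
The point $r^*$ is the unique maximizer of $\kappa$. The first claim follows by applying Theorem \ref{thm:main} along subsequences on which $M^*/(NK)$ converges.

Let $r<r^*$. Apply Proposition \ref{prop:up} with $r'=r^*$ and $A\in(\kappa(r),\kappa^*)$. By Lemma \ref{lem:bal}, $\E|\alpha-1|=2\E(\alpha-1)_++b^--b^+$. It follows that $2b^+\le T^{-1+o(1)}=o(b)$. The case $r>r^*$ is symmetric.
\end{proof}

Without information, the best fleet fills half of the docks to first order \cite{FG}. With local choice, $r^*<1/2$ if $pg+qf$ is strictly concave, and $r^*>1/2$ if it is strictly convex. Table \ref{tab:ex} gives three examples. For logarithmic utility, $r^*$ approaches one quarter as $\beta\downarrow0$.

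\begin{table}[ht]
\centering
\caption{Examples with $q=0$. The parameters $\theta,\beta>0$ satisfy $g(1)-g(0)\le1$.}\label{tab:ex}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
$g(x)$ & $r^*$ & $\kappa^*$\\
\midrule
$\theta x$ & $\frac12$ & $\sqrt{\pi p\theta/8}$\\
$\theta e^{\beta x}$ & $\frac2\beta\log\frac{1+e^{\beta/2}}2$ & $\sqrt{\pi p\theta/(2\beta)}\,(e^{\beta/2}-1)$\\
$\theta\log(x+\beta)$ & $\frac14(\sqrt\beta+\sqrt{1+\beta})^2-\beta$ & $\sqrt{\pi p\theta/2}\,(\sqrt{1+\beta}-\sqrt\beta)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Impact of the Proportion of Informed Users}

Let $q=0$, $g'>0$ and $0<r<1$. Then $\kappa(r)$ is a positive multiple of $\sqrt p$, and $r^*$ does not depend on $p$. Raising adoption from $p_1$ to $p_2$, where $0<p_1<p_2<1$, therefore divides the blocking rate by a factor that tends to infinity with $K$. This confirms, for our spatial model, the benefit of adoption observed numerically in \cite{TP}. At the level of the exponent, doubling adoption is worth exactly as much as doubling the docks and the fleet.

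\subsection{Impact of Rewards}

An operator can shape $f$ through a reward program. The best choice puts the slope of the reward where customers are least sensitive on their own.

\begin{corollary}
Fix $p$, $g$ and $q>0$. Among the functions $f$ allowed by Assumption \ref{ass}, the exponent $\kappa^*$ is maximized by $qf_*'=(c_*-pg')_+$, where $c_*>0$ is determined by $\int_0^1f_*'=1$.
\end{corollary}

\begin{proof}
The function $f_*$ is allowed. Put $u=pg'+qf_*'=\max(c_*,pg')$. Concavity of the square root gives
\[
\sqrt{pg'+qf'}\le\sqrt u+\frac{q(f'-f_*')}{2\sqrt u}\le\sqrt u+\frac{q(f'-f_*')}{2\sqrt{c_*}},
\]
where the second inequality holds because $f_*'=0\le f'$ wherever $u>c_*$. Integrate and use $\int_0^1f'\le1$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have found the blocking exponent of a large homogeneous bike sharing grid in which informed users weigh availability against walking distance. Any positive adoption, with a choice function of positive slope, makes blocking decay faster than every power of $K$. The decay is nevertheless exponential only in $\sqrt K$, and its constant depends on the whole shape of the choice functions through \eqref{eq:kappa}.

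The theorem identifies the exponent and does not estimate the prefactor at a given capacity. It also leaves the following questions open.
\begin{enumerate}
\item The proof uses that the drift is the Laplacian of a function of the fill ratio. This fails for the ratio rule $g(\rho_i)/(g(\rho_i)+g(\rho_j))$, which is the direct local version of the rule in \cite{TP}. Linearizing that rule suggests that \eqref{eq:kappa} holds with $\frac12\log g$ in place of $g$, but we have not proved this.
\item Assumption \ref{ass} excludes choice functions for which $pg'+qf'$ vanishes or blows up. The theorem also excludes networks with $\log N=O(\sqrt K)$.
\item Demand that varies in space or time creates systematic imbalances. It remains to find how large these can be before they dominate the random imbalances studied here.
\end{enumerate}

\section{Appendix}\label{sec:app}

Here we prove Lemma \ref{lem:step}. All probabilities and moments are conditional on $\F_\tau$, so $\tau$, $m$, $z(\tau)$ and $D=h'(m)$ are treated as constants. Put $\nu_0=\sqrt KL$. By Markov's inequality, any random variable $V$ satisfies $|V|\le e\|V\|_{(\nu_0)}$ w.o.p. We apply this to sums and time integrals, bounding their moments by Minkowski's inequality.

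For $\tau\le t\le0$, let $y$ solve the linear equation $dy=D\Delta y\,dt+d\M$ with $y(\tau)=z(\tau)$. Put $\ell=\sqrt s/K^3$ and write $y=m+\chi+\phi+\psi$, where
\begin{align*}
\chi(t)&=G_{D(t-\tau)}*(z(\tau)-m),\\
\phi_i(t)&=\one\{\ell\ge1\}\int_\tau^t\sum_{|j-i|\le\ell}G_{D(t-v)}(i-j)\,dW_j(v),\\
\psi(t)&=\int_\tau^tG_{D(t-v)}*d\M(v)-\phi(t).
\end{align*}
The field $\phi$ has dependence of short range compared with $\sqrt s$, and the field $\psi$ has small variance.

\begin{lemma}[Noise Estimates]\label{lem:noise}
For $\tau\le t\le0$ and every station $i$,
\begin{equation}\label{eq:mom}
\E\phi_i(t)^4\le C/K,\qquad \|\psi_i(t)\|_{(\nu)}\le C\sqrt{\nu L/K}\quad(1\le\nu\le2K).
\end{equation}
If $|Q(x)|\le C(1+x^4)$ and $\sum_ik_i^2\le CR^2/s$, then
\begin{equation}\label{eq:lln}
\Big\|\sum_ik_i\big(Q(\phi_i(t))-\E Q(\phi_0(t))\big)\Big\|_{(\nu_0)}\le K^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
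For fixed $t$, both $\phi_i(t)$ and $\psi_i(t)$ are terminal values of martingales with jumps at most $C/K$. By \eqref{eq:heat}, the predictable quadratic variation for $\phi_i(t)$ is at most $CK^{-1}\log s\le CK^{-1/2}$. So \eqref{eq:bern} gives $\E\phi_i^4\le C/K$ and $\|\phi_i\|_{(4\nu_0)}\le C\sqrt L$.

If $\ell<1$, then $s<K^6$, and the predictable quadratic variation for $\psi_i(t)$ is at most $CL/K$. If $\ell\ge1$, use $\M=W+J$ to bound it by
\[
\frac CK\int_0^{2s}\Big(\sum_{|j|>\ell}G_{Dv}(j)^2+\sum_{\text{streets}}(\nabla G_{Dv})^2\Big)dv
\le\frac CK\int_0^{2s}\Big(\frac{e^{-\ell/\sqrt{1+v}}}{1+v}+\frac1{(1+v)^2}\Big)dv .
\]
This is at most $CK^{-1}(1+\log(s/\ell^2))\le CL/K$. In both cases \eqref{eq:bern} gives \eqref{eq:mom}.

For \eqref{eq:lln} we may assume that $\ell\ge1$. Color the stations with at most $C\ell^2$ colors, so that stations of the same color are more than $2\ell$ apart. By the strong Markov property of $W$, the variables $\phi_i(t)$ are identically distributed, and those of one color are independent. For independent centered variables, the Marcinkiewicz--Zygmund inequality gives $\|\sum V_i\|_{(\nu)}\le C\nu(\sum\|V_i\|_{(\nu)}^2)^{1/2}$ for $\nu\ge2$. Apply it to each color, and sum over the colors by Cauchy--Schwarz. The left side of \eqref{eq:lln} is then at most
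\[
C\nu_0\,\ell\,\Big(\sum_ik_i^2\Big)^{1/2}L^2\le CK^{-5/2}RL^3\le K^{-2}.\qedhere
\]
\end{proof}

\begin{lemma}[Energy Estimate]\label{lem:energy}
Suppose that $w(\tau)=0$ and $\dot w=\Delta V$ on $[\tau,0]$, where $V_i=\vartheta_iw_i+F_i$ and $c\le\vartheta_i(t)\le C$. Then
\[
\int_\tau^0\|w\|_{s/4}^2\,dt\le C\int_\tau^0\|F\|_{s/4}^2\,dt .
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega_{s/4}$ and $U(t)=\int_\tau^tV$, so that $w=\Delta U$. Let a hat denote the average over the two ends of a street, and put $\mathcal E=\sum_{\text{streets}}\hat\omega(\nabla U)^2$. We have $\nabla(\omega V)=\hat\omega\nabla V+\hat V\nabla\omega$ and $|\nabla\omega|\le C\hat\omega/\sqrt s$. Summation by parts gives
\[
\frac12\dot{\mathcal E}+\sum_i\omega(i)V_iw_i=-\sum_{\text{streets}}\hat V\,\nabla\omega\,\nabla U\le\frac C{\sqrt s}\|V\|_{s/4}\,\mathcal E^{1/2}.
\]
By Young's inequality, $\dot{\mathcal E}+c\|w\|_{s/4}^2\le C\|F\|_{s/4}^2+C\mathcal E/s$. Since $\mathcal E(\tau)=0$ and $|\tau|\le2s$, Gronwall's lemma finishes the proof.
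\end{proof}

\begin{lemma}[Linearization]\label{lem:lin}
Put $w=z-y$ and $F=h(y)-h(m)-D(y-m)$. Then w.o.p.
\[
\frac1s\int_\tau^0\big(\|w\|_{s/4}^2+\|F\|_{s/4}^2\big)\,dt\le C\eps^4L .
\]
\end{lemma}

\begin{proof}
The noise cancels in $w$, and $\dot w=\Delta(h(z)-h(y)+F)$. By Lemma \ref{lem:energy} it suffices to bound $F$. Since $h'$ is bounded and Lipschitz,
\[
|F|\le C\min\{|y-m|,|y-m|^2\}\le C\min\{|\chi|,\chi^2\}+C\phi^2+C\psi^2 .
\]

Let $v=t-\tau$. By Jensen's inequality, $\chi(t)^2\le G_{Dv}*(z(\tau)-m)^2$. By \eqref{eq:heat}, we have $G_{Dv}*\omega_s\le C\omega_s$ and $G_{Dv}(i-j)\le C(s/v)e^{|i|/\sqrt s}\omega_s(j)$. Flatness of $z(\tau)$ therefore gives
\begin{equation}\label{eq:chi}
\|\chi(t)\|_s\le C\eps,\qquad \chi_i(t)^2\le C\,\frac sv\,e^{|i|/\sqrt s}\,\eps^2 .
\end{equation}
Since $\omega_{s/4}(i)\le Ce^{-|i|/\sqrt s}\omega_s(i)$, it follows that $\|\chi\|_{s/4}^2\le C\eps^2$ and $\|\chi^2\|_{s/4}^2\le Cs\eps^4/v$. The contribution of $\chi$ is thus at most
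\[
\frac Cs\int_0^{2s}\min\Big\{\eps^2,\frac{s\eps^4}v\Big\}\,dv\le C\eps^4L .
\]

By \eqref{eq:mom} and \eqref{eq:lln}, with $Q(x)=x^4$ and $k=\omega_{s/4}$, the contribution of $\phi$ is at most $C/K$ w.o.p. By \eqref{eq:mom} with $\nu=4\nu_0$, the contribution of $\psi$ is at most $CL^4/K$ w.o.p. Both are at most $C\eps^4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put $m'=m+\chi_0(0)$. This is $\F_\tau$-measurable, and $|m'-m|\le C\eps$ by \eqref{eq:chi}.

\emph{Part (a).} Here $\phi=0$, and $|\psi_0(0)|\le C\eps$ w.o.p.\ by \eqref{eq:mom}. The weight $\omega_{s/4}$ is at least $c/s$ at the origin and its neighbors. So Lemma \ref{lem:lin} gives, w.o.p.,
\[
|w_0(0)|\le C\sqrt s\int_\tau^0\big(\|w\|_{s/4}+\|F\|_{s/4}\big)\,dt\le Cs^{3/2}\eps^2\sqrt L\le\eps .
\]
Since $z_0(0)=m'+\psi_0(0)+w_0(0)$, this proves (a).

Now let $s\ge R^2$. Put $I=[s/R^2,2s/R]$ and
\[
Y=\int_I\|\psi(-u)\|_u^2\,\frac{du}u .
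\]
Since $\int_Idu/u\le L$, the stated moment bound for $Y$ follows from \eqref{eq:mom}. In particular $Y\le C\eps^2/L$ w.o.p. Write
\[
z=m'+\phi+\zeta,\qquad \zeta=w+(\chi-\chi_0(0))+\psi .
\]
We bound the first two terms of $\zeta$. For $u\in I$ we have $\omega_u\le CR^2\omega_{s/4}$ and $1/u\le R^2/s$. By Lemma \ref{lem:lin} and $R\le K^{1/20}$, w.o.p.
\[
\int_I\|w(-u)\|_u^2\,\frac{du}u\le CR^4\eps^4L\le\frac{\eps^2}R .
\]
Next, \eqref{eq:heat} with $k=1,2$ gives, for $u\in I$,
\[
\big|G_{D(|\tau|-u)}(j-i)-G_{D|\tau|}(j)\big|\le C\Big(\frac us+\frac{|i|}{\sqrt s}\Big)e^{|i|/\sqrt s}\,\omega_s(j).
\]
Multiply by $|z_j(\tau)-m|$, sum over $j$, and take the norm in $i$. This gives $\|\chi(-u)-\chi_0(0)\|_u^2\le C\eps^2u/s$. Altogether, w.o.p.,
\begin{equation}\label{eq:zeta}
\int_I\|\zeta(-u)\|_u^2\,\frac{du}u\le C\Big(\frac{\eps^2}R+Y\Big)\le\frac{C\eps^2}L .
\end{equation}
Also $\sum_i\omega_u(i)^2\le C/u\le CR^2/s$. So \eqref{eq:mom} and \eqref{eq:lln} with $Q(x)=x^2$ give, w.o.p.,
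\begin{equation}\label{eq:phi}
\int_I\|\phi(-u)\|_u^2\,\frac{du}u\le CLK^{-1/2}\le\frac{C\eps^2}L .
\end{equation}

\emph{Part (b).} For $u\in[s/R,2s/R]$ we have $\omega_{s/R}\le C\omega_u$. By \eqref{eq:zeta} and \eqref{eq:phi}, the average of $\|z(-u)-m'\|_{s/R}^2$ over this interval is at most $C\eps^2/L$. Hence the norm exceeds $\eps/2$ on at most a fraction $C/L$ of the interval.

\emph{Part (c).} Put $Q(x)=h(m'+x)-h(m')-D'x$. Then $|Q(x)|\le C|x|$ and $|Q'(x)|\le C(\eps+|x|)$, so
\begin{equation}\label{eq:Q}
|Q(\phi+\zeta)-Q(\phi)|\le C|\zeta|\,(\eps+|\phi|+|\zeta|).
\end{equation}
The weights $k^u=u\Delta G_{\sigma(u)}$ sum to zero, and $|k^u|\le C\omega_u$ by \eqref{eq:heat}. Because they sum to zero, the integral in (c) equals
\[
\int_{s/R^2}^{s/R}\big|\langle k^u,Q(\phi(-u)+\zeta(-u))\rangle\big|\,\frac{du}u .
\]
For the same reason, the expectation drops out of \eqref{eq:lln} when $k=k^u$. Hence the integral with $Q(\phi)$ in place of $Q(\phi+\zeta)$ is at most $CLK^{-2}$ w.o.p. By \eqref{eq:Q} and the Cauchy--Schwarz inequality, together with \eqref{eq:zeta} and \eqref{eq:phi}, this replacement changes the integral by at most
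\[
C\Big(\int_I\|\zeta\|_u^2\,\frac{du}u\Big)^{1/2}\Big(\int_I\big(\eps^2+\|\phi\|_u^2+\|\zeta\|_u^2\big)\frac{du}u\Big)^{1/2}\le C\Big(\frac\eps{\sqrt R}+\sqrt Y\Big)\eps\sqrt L .
\]
Since $LK^{-2}\le\eps^2\sqrt{L/R}$, this proves (c).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDG} E. Bolthausen, J.-D. Deuschel and G. Giacomin. Entropic repulsion and the maximum of the two-dimensional harmonic crystal. \emph{Ann. Probab.} 29 (2001), 1670--1692.

\bibitem{BEF} J. Bricmont, A. El Mellouki and J. Fr\"ohlich. Random surfaces in statistical mechanics: roughening, rounding, wetting. \emph{J. Stat. Phys.} 42 (1986), 743--798.

\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd edition. Springer, 1998.

\bibitem{DFM} P. S. Dester, C. Fricker and H. Mohamed. Stationary distribution analysis of a queueing model with local choice. In \emph{Analysis of Algorithms (AofA)}, 2018.

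\bibitem{DG} A. Dunlap and Y. Gu. A forward-backward SDE from the 2D nonlinear stochastic heat equation. \emph{Ann. Probab.} 50 (2022), 1204--1253.

\bibitem{FG} C. Fricker and N. Gast. Incentives and redistribution in homogeneous bike-sharing systems with stations of finite capacity. \emph{EURO J. Transp. Logist.} 5 (2016), 261--291. arXiv:1201.1178.

\bibitem{Gast} N. Gast. The power of two choices on graphs: the pair-approximation is accurate. \emph{ACM SIGMETRICS Perform. Eval. Rev.} 43 (2015).

\bibitem{Hot} H. Hotelling. Stability in competition. \emph{Economic Journal} 39 (1929), 41--57.

\bibitem{KOV} C. Kipnis, S. Olla and S. R. S. Varadhan. Hydrodynamics and large deviation for simple exclusion processes. \emph{Comm. Pure Appl. Math.} 42 (1989), 115--137.

\bibitem{Mohamed} H. Mohamed. A mean-field limit for bike-sharing on a Poisson--Voronoi tessellation. arXiv:2612.42917, 2026.

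\bibitem{Oke} O. Okechukwu. Local decisions, diffusive influence, and lower bounds for graphical balanced allocation. arXiv:2609.38726, 2026.

\bibitem{OW} F. Otto and H. Weber. Quasilinear SPDEs in divergence-form. arXiv:1707.01424, 2017.

\bibitem{RM} D. Rutten and D. Mukherjee. Mean-field analysis for load balancing on spatial graphs. arXiv:2301.03493, 2023.

\bibitem{Sak} H. Sakagawa. Confinement of the two dimensional discrete Gaussian free field between two hard walls. \emph{Electron. J. Probab.} 14 (2009), 2310--2327.

\bibitem{TP} S. Tao and J. Pender. The impact of smartphone apps on bike sharing systems. arXiv:2004.10008, 2020.

\bibitem{vdG} S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23 (1995), 1779--1801.

\end{thebibliography}

\end{document}
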